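# Testing Where Candidates Disagree: A Sharp Oracle Inequality for Deep Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li, Tang, Wang and Zhou bounded the generalization error of deep Q-learning under structural assumptions on the optimal Q-functions alone. Their bounds grow like $(3\mu)^T$, where $T$ is the horizon and $1/\mu$ is the least probability of an action in the data. We propose an estimator that compares two candidate Q-functions on the samples where they disagree most. If a finite class $\mathcal F$ contains the optimal Q-functions, its error on $m$ trajectories is $\tilde O\big(T\sqrt{\Gamma\log|\mathcal F|/m}\big)$. Here $\Gamma=\min\{\mu^T,\mu\kappa\}$, and $\kappa\le\infty$ is the pushforward concentrability coefficient. Bellman completeness is not needed. This lowers the $\varepsilon^{-4}$ sample complexity of Xie and Jiang's tournament to $\varepsilon^{-2}$. The bound extends to misspecified classes, and we show that both its estimation and approximation terms are optimal up to logarithmic factors at small accuracies. For spatially sparse, piecewise smooth Q-functions we obtain bounds for deep nets that are polynomial in $T$ when $\kappa<\infty$ and sharper in the sparsity.

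**Index Terms:** deep Q-learning, batch reinforcement learning, oracle inequality, realizability, minimax lower bound.

## 1 Introduction

Inventory control, recommendation and treatment planning all require a long sequence of decisions to be learned from logged data. Q-learning with deep nets is a standard tool for such tasks. Prior knowledge typically concerns the optimal Q-functions, which may be spatially sparse or piecewise smooth. Most of the theory asks for more: the Bellman update of every candidate function must also be well approximated. This condition, called Bellman completeness, is hard to check and can be lost when the class is enlarged.

### 1.1 Problem formulation

Lin et al. [1] analyzed deep Q-learning without Bellman completeness. Their bounds are exponential in the horizon, and they asked for assumptions that would reduce this dependence. Xie and Jiang [2] obtained a polynomial dependence under a condition on the transitions, at the slow rate $m^{-1/4}$. Three questions remain.

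◇ **Question 1.** Can the rate $m^{-1/2}$ and a polynomial dependence on the horizon be achieved together when only the optimal Q-functions are approximated?

◇ **Question 2.** How many trajectories are necessary in that setting?

◇ **Question 3.** What follows for deep nets and spatially sparse Q-functions?

### 1.2 Our contributions

• *Oracle inequality.* Theorem 1 bounds the error of a new estimator, the ranked tournament, for an arbitrary class. Under the assumptions of the oracle inequality in [1], it lowers the base of the exponential from $3\mu$ to $\sqrt\mu$. Under the assumption of [2], it removes the exponential and keeps the rate $m^{-1/2}$.

• *Lower bounds.* Theorem 2 shows that no algorithm improves either term of the inequality by more than logarithmic factors, even with whole trajectories as data.

• *Generalization error for deep nets.* Theorems 4 and 5 improve the corresponding theorems of [1] in the horizon and in the sparsity.

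The table compares the bounds up to logarithms. In it, $H$ is the effective horizon of a discounted problem, and $v=s/N^d$ is the fraction of active cells.

| Quantity | Earlier bound | This paper |
|---|---|---|
| Horizon factor, no condition on transitions | $(3\mu)^T$ [1] | $\mu^{T/2}\operatorname{poly}(T)$ |
| Samples, discounted problem | $(\mu\kappa)^2H^8\varepsilon^{-4}\log\lvert\mathcal F\rvert$ [2] | $\mu\kappa H^3\varepsilon^{-2}\log\lvert\mathcal F\rvert$ |
| Factor on the uniform approximation error | $\sqrt{\mu\kappa}\,H^2$ [2] | $H^2$ |
| Piecewise constant $Q^*$ | $\sqrt{N^d/m}$ [1] | $\sqrt{s/m}$ |
| Piecewise smooth $Q^*$, bounded density | $N^{d/2}v^{\frac d{2r+d}}m^{-\frac r{2r+d}}$ [1] | $v^{\frac{r+d}{2r+d}}m^{-\frac r{2r+d}}+\sqrt{s/m}$ |

These results are statistical. Our estimator differs from the least squares scheme of [1]. Like that of [2], it enumerates pairs of candidates, so it is computationally efficient only for small classes.

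### 1.3 Organization

Section 2 reviews earlier work. Section 3 gives the estimator, the oracle inequality and the lower bounds. Sections 4 and 5 treat deep nets, and Section 6 concludes. The proofs are in the appendices.

## 2 Related work

Finite-horizon batch Q-learning was studied by Murphy [3] and by Lin et al. [1], with bounds exponential in $T$. The polynomial bounds for fitted Q-iteration in [4]–[6] require control of the Bellman updates of all candidates. Realizability and ordinary concentrability together do not suffice for efficient learning [7]. For policy evaluation this remains true with trajectory data [8].

The closest work is the batch value-function tournament of Xie and Jiang [2]. To our knowledge it gives the best previous guarantee for policy learning with an arbitrary realizable class under pushforward concentrability. We take two ideas from it: pairwise comparison, which goes back to the Scheffé tournament [9], and measuring errors under all distributions of bounded density. Their comparison uses a partition into $\varepsilon^{-2}$ cells, which causes the rate $\varepsilon^{-4}$. Ours uses one set per stage.

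More recent tournaments address the evaluation of a fixed policy. Liu et al. [10] obtain the rate $m^{-1/2}$ with a constant depending on the singular values of pairwise moment matrices. Van der Laan, Syrgkanis and Kallus [11] prove oracle inequalities for selection under misspecification. We treat the nonlinear optimality equation and bound the loss of the learned policy.

Several of our tools are classical. We use the Rockafellar–Uryasev formula for tail means [12]. Lemma 2 is a potential-function form of the total variance argument of [13]. The lower bounds hide state information behind random labels, as in [7], [8], and use moment matching, as in the estimation of $L_1$ norms [14], [15]. The networks combine the localization used in [1] with Yarotsky's product gate [16].

## 3 Oracle Inequality for Q-learning

### 3.1 RL and Q-learning

At stage $t=1,\dots,T$ the learner sees a state $S_t$ and takes one of finitely many actions $A_t$. Put $X_t=(S_t,A_t)$. Given the past, the law of the reward and next state $(R_t,S_{t+1})$ depends only on $t$ and $X_t$. The history-dependent model of [1] is included by letting $S_t$ be the whole history. Policies may be randomized and may depend on past states and actions.

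Write $Mg(s)=\max_a g(s,a)$. The optimal Q-functions satisfy $Q^*_{T+1}=0$ and
$$Q_t^*(x)=E[R_t+MQ^*_{t+1}(S_{t+1})\mid X_t=x].$$
Let $V_\pi$ be the value of a policy $\pi$ and $V^*=MQ_1^*$. By telescoping, the generalization error of $\pi$ is
$$\mathcal R(\pi):=E[V^*(S_1)-V_\pi(S_1)]=E_\pi\sum_{t=1}^T\big[MQ^*_t(S_t)-Q_t^*(X_t)\big].\tag{1}$$

The data are $m$ i.i.d. trajectories from an unknown behavior policy. In the data, $X_t$ has law $P_t$ and $S_t$ has law $\rho_t$. We write $P_th=\int h\,dP_t$.

**Assumption 1.** For some $\mu\ge2$, the data satisfy $P(A_t=a\mid S_t)\ge1/\mu$ for all $t$ and $a$.

**Assumption 2.** $0\le R_t\le1$ and $Q_t^*\le1$ for all $t$.

**Assumption 3.** For some $\kappa\in[1,\infty]$, we have $P(S_{t+1}\in\cdot\mid X_t=x)\le\kappa\rho_{t+1}$ for all $x$ and $t<T$. The value $\kappa=\infty$ imposes no condition.

Assumption 1 is that of [1]. The bound $|R_t|\le U$ of [1] gives Assumption 2 after the substitution $R_t\mapsto(R_t+U)/(2TU)$. With $\kappa<\infty$, Assumption 3 is the condition of [2]. It holds, for example, if all transition densities lie between two positive constants, and it requires no smoothness.

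Set $\Gamma=\min\{\mu^T,\mu\kappa\}$ and
$$(\eta,C_t)=\begin{cases}(1/6,\ e\mu\kappa)&\text{if }\mu\kappa\le\mu^T,\\ (1/(6T),\ e^{t/T}\mu^t)&\text{otherwise.}\end{cases}$$
In both cases $C_t\le e\Gamma$ and $\eta^{-1}\sum_tC_t\le12Te\Gamma$.

**Proposition 1.** *Let Assumptions 1 and 3 hold and let $h\ge0$. For every $t<T$ and every probability measure $\nu\le C_tP_t$,*
$$\int E[Mh(S_{t+1})\mid X_t=x]\,\nu(dx)\le e^{-6\eta}C_{t+1}P_{t+1}h.\tag{2}$$
*For every $t\le T$ and every policy $\pi$,*
$$E_\pi Mh(S_t)\le e^{-6\eta}C_tP_th.\tag{3}$$

We measure approximation errors in the norm
$$\|g\|_{(t)}=\min_{u\ge0}\big\{u+C_tP_t(|g|-u)_+\big\}.$$
Taking $u=\|g\|_\infty$, using $(y-u)_+\le y^2/(4u)$, and taking $u=0$ give, respectively, the three bounds
$$\|g\|_{(t)}\le\min\big\{\|g\|_\infty,\ \sqrt{C_t}\,\|g\|_{L^2(P_t)},\ C_t\|g\|_{L^1(P_t)}\big\}.\tag{4}$$

### 3.2 The ranked tournament

Let $\mathcal F$ be a finite set of sequences $f=(f_1,\dots,f_T)$ of $[0,1]$-valued functions, with $f_{T+1}=0$. Given $\delta\in(0,1)$, put
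$$L=\log\frac{14T|\mathcal F|}{\delta},\qquad \lambda=\sqrt{\frac{e\Gamma L}{m}},\qquad k_t=\Big\lceil e^{-2\eta}\frac m{C_t}\Big\rceil .$$
Each candidate has a lower and an upper version,
$$f_t^\pm=f_t\pm\lambda\psi(f_t),\qquad\psi(y)=4y-y^2.$$
The temporal difference of a sequence $f$ is
$$\mathrm{TD}_t(f)=f_t(X_t)-R_t-Mf_{t+1}(S_{t+1}).$$

For an ordered pair $(f,f')$ and a stage $t$, rank the trajectories in decreasing order of $(f_t^--f_t'^+)(X_t)$. To break ties, attach an independent uniform mark to each trajectory and put smaller marks first. Let $\mathbb A_t^{f,f'}$ denote the average over the first $k_t$ trajectories. The score of $f$ is
$$\mathcal E(f)=\max_{f'\in\mathcal F}\max\Big\{\sum_{t=1}^Tt\,\mathbb A_t^{f,f'}\mathrm{TD}_t(f^-),\ -\sum_{t=1}^Tt\,\mathbb A_t^{f',f}\mathrm{TD}_t(f^+)\Big\}.$$
Let $\hat f$ minimize $\mathcal E$ over $\mathcal F$, and let $\hat\pi_t(s)\in\arg\max_a\hat f_t(s,a)$.

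The design rests on two facts. First, a Bellman step does not increase the upper tail mean of a difference of two functions, and that tail mean is attained on a single set, which the ranking locates. Errors therefore add over stages instead of multiplying. Second, the concave term $\psi$ creates a drift that pays for the variance of all stages at once.

### 3.3 Oracle inequality

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$,*
$$\mathcal R(\hat\pi)\le26\min_{f\in\mathcal F}\sum_{t=1}^Tt\,\|f_t-Q_t^*\|_{(t)}+106\,T\sqrt{\frac{\Gamma\log(14T|\mathcal F|/\delta)}{m}}.$$

Infinite classes are handled through the empirical covering numbers used in [1]. Let $\mathcal Q_t$ be a class of $[0,1]$-valued functions satisfying the usual measurability conditions. Let $\mathcal N_t$ be the supremum, over all finite samples, of its $\ell^1$ empirical covering number at radius $1/m$, with centers in $\mathcal Q_t$.

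**Corollary 1.** *Use $m$ further trajectories to choose a smallest empirical $1/m$-net of each $\mathcal Q_t$, and let $\mathcal F$ be the product of these nets. Under Assumptions 1–3, with probability at least $1-2\delta$,*
$$\mathcal R(\hat\pi)\le26\sum_{t=1}^Tt\inf_{h\in\mathcal Q_t}\|h-Q_t^*\|_{(t)}+cT\sqrt{\frac\Gamma m\Big(\sum_t\log\mathcal N_t+\log\frac{14T}\delta\Big)},$$
*where $c$ is an absolute constant.*

Take $\kappa=\infty$. By (4), the $L^2$ approximation error at stage $t$ is multiplied by $O(t\mu^{t/2})$. In [1, Theorem 1] the factor is of order $(3\mu)^{t-1}$.

The base $\sqrt\mu$ cannot be lowered, by a standard example. At each stage one may stop and receive $1/2$, or continue, and the data continue with probability $1/\mu$. Continuing $T$ times gives a Bernoulli reward with mean $1/2\pm\varepsilon$. Learning the sign takes order $\mu^T/\varepsilon^2$ trajectories.

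Next we turn to the setting of [2]. Consider a problem with discount $\gamma\in(0,1)$, $H=1/(1-\gamma)$, and rewards in $[0,1-\gamma]$. The data are i.i.d. transitions whose state–action pairs have law $P$, with state marginal $\rho$ and $P(a\mid s)\ge1/\mu$. The initial law and all transition laws are at most $\kappa\rho$. Let $\mathcal F$ be a finite class of $[0,1]$-valued functions.

**Corollary 2.** *For $\varepsilon\in(0,1)$, a sample of $\tilde O\big(\mu\kappa H^3\varepsilon^{-2}\log(|\mathcal F|/\delta)\big)$ transitions suffices to find, with probability at least $1-\delta$, a stationary policy whose suboptimality is at most*
$$\varepsilon+26H^2\min_{f\in\mathcal F}\min\big\{\|f-Q^*\|_\infty,\ \sqrt{e\mu\kappa}\,\|f-Q^*\|_{L^2(P)}\big\}.$$

In the same normalization, [2, Theorem 2] uses $\tilde O\big((\mu\kappa)^2H^8\varepsilon^{-4}\log(|\mathcal F|/\delta)\big)$ transitions and guarantees $\varepsilon+(4+8\sqrt{\mu\kappa})H^2\min_f\|f-Q^*\|_\infty$.

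### 3.4 Optimality

**Theorem 2.** *There are absolute constants $c,c'>0$ such that the following holds for all $\mu\ge3$ and $60\le\kappa<\infty$.*

*(a) Let $\Lambda\ge c'$ and $\ell=\log(T\mu\kappa\Lambda)$. Suppose that $T\ge c'\ell$ and $m\ge T^4\mu\kappa\Lambda$. There is a class $\mathcal F$ with $\log|\mathcal F|\le\Lambda$ such that every algorithm has*
$$E\,\mathcal R(\hat\pi)\ge\frac{cT}{\ell^3}\sqrt{\frac{\mu\kappa\Lambda}m}$$
*on some problem satisfying Assumptions 1–3 and $Q^*\in\mathcal F$.*

*(b) Let $\ell=\log(3mT)$. Suppose that $T\ge c'\ell$ and $0<\alpha\le T^{-3}$. There is a class with $|\mathcal F|=2$ such that every algorithm has*
$$E\,\mathcal R(\hat\pi)\ge cT^2\alpha/\ell^2$$
*on some problem satisfying Assumptions 1–3 and $\min_{f\in\mathcal F}\max_t\|f_t-Q_t^*\|_\infty\le\alpha$.*

Thus the minimax number of trajectories under realizability is
$$\tilde\Theta\big(T^2\mu\kappa\log|\mathcal F|/\varepsilon^2\big)$$
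when the horizon is at least logarithmic in $\mu\kappa\log|\mathcal F|$ and $\varepsilon\le c/(T\ell^3)$. The upper bound holds for every $\varepsilon\in(0,1)$.

## 4 Deep Nets in Approximating Optimal Q-functions

### 4.1 A priori information

Divide $[0,1)^d$ into $N^d$ half-open cubes of side $1/N$. Let $r>0$ and $u=\lceil r\rceil-1$. A function is $(r,c_0)$-smooth if its partial derivatives of order $u$ exist and are Hölder continuous with exponent $r-u$ and constant $c_0$.

For $1\le s\le N^d$, let $\mathcal L(r,c_0,s,N)$ consist of the $[0,1]$-valued functions that are $(r,c_0)$-smooth on each of some $s$ cubes and constant outside their union $\Omega$. Let $\mathcal C(s,N)$ be the subclass of functions that are constant on each cube. These are the classes of [1], except that we allow a nonzero value outside $\Omega$ to accommodate the shift of rewards. The location of $\Omega$ is unknown.

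### 4.2 Capacity and approximation

In this section and the next, $c$ depends only on $r$, $c_0$ and $d$. For $q\in\mathbb N$, put $K=Nq$. For $0<\tau<1/K$, let $\Sigma_\tau$ be the set of points having a coordinate in one of the open intervals $(j/K-\tau,j/K)$.

**Theorem 3.** *For $m\ge2$ there is a finite set $\mathcal G_{q,\tau}$ of $[0,1]$-valued ReLU nets, of depth at most $c\log m$ and with at most $csq^d\log m$ nonzero weights, such that*
$$\log|\mathcal G_{q,\tau}|\le csq^d\log(Km)$$
*and every $Q\in\mathcal L(r,c_0,s,N)$ has an approximant $h\in\mathcal G_{q,\tau}$ with*
$$|h-Q|\le cK^{-r}1_\Omega+c/m+1_{\Sigma_\tau}.$$
*For $\mathcal C(s,N)$ this holds with $q=1$, with three hidden layers, and without the first term.*

The capacity depends on $N$ only logarithmically, and it does not depend on $\tau$.

## 5 Generalization Error of Deep Q-learning

### 5.1 Learning schemes and assumptions

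Assume that $X_t\in[0,1)^d$. Choose $\tau$ so that $P_t(\Sigma_\tau)\le1/m$ for all $t$. Every sufficiently small $\tau$ works for any data distribution, because $\Sigma_\tau$ decreases to the empty set. If the densities are at most $J\ge1$, then $\tau=1/(dJKm)$ works.

Let $\hat\pi$ be the ranked tournament policy for $\mathcal F=(\mathcal G_{q,\tau})^T$, and put $\ell=\log(mNT/\delta)$. We state the results with parameters common to all stages. Inequality (13) in Appendix D covers parameters that vary with the stage.

### 5.2 Error bounds

**Theorem 4.** *Let Assumptions 1–3 hold, let $Q_t^*\in\mathcal C(s,N)$ for all $t$, and take $q=1$. With probability at least $1-\delta$,*
$$\mathcal R(\hat\pi)\le cT^{3/2}\sqrt{\Gamma s\ell/m}.$$

In [1, Theorem 4] the number of active cells $s$ is replaced by the number of all cells $N^d$, so sparsity brings no gain there.

**Theorem 5.** *Let Assumptions 1–3 hold, and let $Q_t^*\in\mathcal L(r,c_0,s,N)$ with active region $\Omega_t$. Let $\omega\in(0,1]$ satisfy $\omega\ge\min\{1,\Gamma\max_tP_t(\Omega_t)\}$, and take*
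$$q=\Big\lceil\frac1N\Big(\frac{T\omega^2mN^d}{\Gamma s\ell}\Big)^{\frac1{2r+d}}\Big\rceil.$$
*With probability at least $1-\delta$,*
$$\mathcal R(\hat\pi)\le cT^2\omega^{\frac d{2r+d}}\Big(\frac{\Gamma s\ell}{N^dTm}\Big)^{\frac r{2r+d}}+cT^{3/2}\sqrt{\frac{\Gamma s\ell}m}.$$

The choice $\omega=1$ is always allowed, so no distortion assumption is required. To compare with [1], put $v=s/N^d$ and suppose that $P_t(\Omega_t)=O(v)$, as it is for bounded densities. In $m$, $s$ and $N$, our first term then has order $v^{\frac{r+d}{2r+d}}m^{-\frac r{2r+d}}$. This is smaller than the bound of [1, Corollary 3] by the factor $N^{d/2}v^{-\frac r{2r+d}}$.

## 6 Conclusion

◇ **Answer to Question 1.** Yes. Under pushforward concentrability, the ranked tournament achieves both for an arbitrary class (Theorem 1). Without a condition on the transitions, the right exponential factor is $\mu^{T/2}$.

◇ **Answer to Question 2.** Up to logarithms, $T^2\mu\kappa\log|\mathcal F|/\varepsilon^2$ trajectories suffice, and they are necessary in the range of Theorem 2.

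◇ **Answer to Question 3.** Deep nets learn sparse, piecewise smooth Q-functions at a cost governed by the active cells. The cost is polynomial in the horizon when $\kappa<\infty$ (Theorems 4 and 5).

We have not determined the minimax rate for $\varepsilon\gg1/T$, or the best power of $T$ for the particular classes of Section 4. An efficient implementation for large classes also remains open.

## Appendix A. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Assumption 1 gives $\rho_t(Mh)\le\mu P_th$. Hence the left side of (2) is at most $\mu\kappa P_{t+1}h$ when $\kappa<\infty$. Since $\nu\le C_tP_t$, it is also at most $\mu C_tP_{t+1}h$. These two bounds give (2) in the two cases that define $C_t$.

For $t=1$, (3) follows from $\mu\le e^{-6\eta}C_1$. If (3) holds at stage $t$, the law of $X_t$ under $\pi$ is at most $C_tP_t$. Then (2) gives (3) at stage $t+1$. ∎

Write $\mathbb E_m$ for the empirical mean.

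**Lemma 1.** *For i.i.d. copies of $W\in[0,b]$, each of the inequalities*
$$\mathbb E_mW\le e^\eta EW+\frac{bL}{\eta m},\qquad \mathbb E_mW\ge e^{-\eta}EW-\frac{bL}{\eta m}$$
*fails with probability at most $e^{-L}$.*

*Proof.* By convexity, $Ee^{\pm\eta W/b}\le\exp\big((e^{\pm\eta}-1)EW/b\big)$. Apply Markov's inequality, and use $e^\eta-1\le\eta e^\eta$ and $1-e^{-\eta}\ge\eta e^{-\eta}$. ∎

**Lemma 2.** *Let $\lambda\le1/4$, and let $Z$ be $\mathrm{TD}_t(Q^{*-})$ or $-\mathrm{TD}_t(Q^{*+})$. Then $E[e^{\beta Z}\mid X_t]\le1$ for $0\le\beta\le\lambda/5$.*

*Proof.* Condition on $X_t$. Write $Q=Q_t^*(X_t)$, $V=MQ^*_{t+1}(S_{t+1})$, $R=R_t$ and $Y=R+V$, so that $EY=Q$. The maps $y\mapsto y\pm\lambda\psi(y)$ are nondecreasing on $[0,1]$, so they commute with $M$. Therefore
$$Z=\pm(Q-Y)-\lambda G,\qquad G=\psi(Q)-\psi(V).$$
Since $Y^2-V^2=R(R+2V)\le3R$,
$$EG=4ER-Q^2+EV^2\ge ER+\operatorname{Var}Y=:w.$$
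Thus $EZ\le-\lambda w$. Also $|G|\le4|Q-V|\le4|Q-Y|+4R$, so $|Z|\le2|Q-Y|+R\le5$. Cauchy–Schwarz gives $EZ^2\le5(\operatorname{Var}Y+ER^2)\le5w$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$Ee^{\beta Z}\le1-\beta\lambda w+5\beta^2w\le1.\qquad∎$$

**Proof of Theorem 1.** Since $\mathcal R\le1$ and $64\sqrt e<106$, we may assume that $T\lambda\le1/64$. Put $\xi_t=C_tL/(\eta m)$ and $\xi=\sum_t\xi_t$. Then
$$\frac m{C_t}\ge\frac L{\lambda^2}\ge\frac{2L}{\eta^2},\qquad \xi\le12T\lambda^2\le\frac\lambda5.\tag{5}$$

Let $f^\circ$ attain the minimum in the theorem. Put
$$\varphi_t=|f_t^\circ-Q_t^*|,\qquad a_t=\|\varphi_t\|_{(t)},\qquad A=\sum_tta_t.$$
Let $u_t$ attain the minimum that defines $a_t$, and put $r_t=(\varphi_t-u_t)_+$. All quantities with index $T+1$ are zero.

In Steps 1–3, fix an ordered pair $(f,f')$ in which one member is $f^\circ$. Write $\mathbb A_t=\mathbb A_t^{f,f'}$ and $g_t=f_t^--f_t'^+\in[-2,1]$. We assume that each concentration inequality we invoke holds, and we count the failure events at the end of Step 3.

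*Step 1: the selected samples.* Let $U$ be the mark of a trajectory. Choose deterministic $\tau_t\in[-2,1]$ and $y_t\in[0,1]$ such that the event
$$B_t=\{g_t(X_t)>\tau_t\}\cup\{g_t(X_t)=\tau_t,\ U\le y_t\}$$
has probability exactly $1/C_t$. Define the deterministic quantities
$$h_t=(g_t-\tau_t)_+\in[0,3],\qquad\Phi_t=\tau_t+e^{-3\eta}C_tP_th_t.$$
By (3), every policy satisfies
$$E_\pi Mg_t(S_t)\le\Phi_t,\qquad E_\pi M\varphi_t(S_t)\le a_t.\tag{6}$$

Let $N_t$ be the number of trajectories in $B_t$. By (5), $L/\eta\le\eta m/(2C_t)$. Moreover $e^{-\eta}-\eta/2\ge e^{-2\eta}$ and $e^\eta+\eta/2\le e^{2\eta}$. So Lemma 1 gives
$$e^{-2\eta}m/C_t\le N_t\le e^{2\eta}m/C_t.$$
In particular $N_t\ge k_t$. The trajectories in $B_t$ form an initial segment of the ranking, so they include all the selected ones.

The average of $g_t$ over the first $k_t$ trajectories is at least its average over the first $N_t$. On $B_t$ we have $g_t=\tau_t+h_t$, and off $B_t$ we have $h_t=0$. Lemma 1 therefore yields
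$$\mathbb A_tg_t(X_t)\ge\tau_t+e^{-2\eta}C_t\mathbb E_mh_t(X_t)\ge\Phi_t-3\xi_t.\tag{7}$$

For a fixed function $W\in[0,b]$ of the transition at stage $t$, Lemma 1 also yields
$$\mathbb A_tW\le e^{2\eta}C_t\mathbb E_m[1_{B_t}W]\le e^{3\eta}E[W\mid B_t]+2b\xi_t.$$
The law of $X_t$ given $B_t$ is at most $C_tP_t$, and the mark is independent of the transition. Thus (2) applies to this law. Taking $W=Mh_{t+1}(S_{t+1})$, $r_t(X_t)$ and $Mr_{t+1}(S_{t+1})$ in turn, we get
$$\mathbb A_tMg_{t+1}(S_{t+1})\le\Phi_{t+1}+6\xi_t,\tag{8}$$
$$\mathbb A_t\varphi_t(X_t)\le2a_t+2\xi_t,\qquad\mathbb A_tM\varphi_{t+1}(S_{t+1})\le a_{t+1}+2\xi_t.\tag{9}$$

*Step 2: comparison.* Since $Mf^-_{t+1}-Mf'^+_{t+1}\le Mg_{t+1}$,
$$g_t(X_t)-Mg_{t+1}(S_{t+1})\le\mathrm{TD}_t(f^-)-\mathrm{TD}_t(f'^+).$$
Together with (7) and (8), this gives
$$\Phi_t-\Phi_{t+1}\le\mathbb A_t\big[\mathrm{TD}_t(f^-)-\mathrm{TD}_t(f'^+)\big]+9\xi_t.$$
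Multiplying by $t$ and summing, we find
$$\sum_t\Phi_t\le\mathcal E(f)+\mathcal E(f')+9T\xi.\tag{10}$$

*Step 3: the score of $f^\circ$.* Let $Z_t=\mathrm{TD}_t(Q^{*-})$ if $f^\circ$ is the first member of the pair, and $Z_t=-\mathrm{TD}_t(Q^{*+})$ if it is the second. The pair $(f^\circ,f^\circ)$ is treated once in each role.

Let $\mathcal H_t$ be the $\sigma$-field generated by the marks, all transitions before stage $t$, and all state–action pairs at stage $t$. The set selected at stage $t$ is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the $m$ pairs $(R_t,S_{t+1})$ are independent and follow the transition law.

Put $k=\min_tk_t\ge m/(2e\Gamma)$ and $\beta=\lambda k/(5T)$. Then $\beta t/k_t\le\lambda/5$. Lemma 2 and successive conditioning give $E\exp(\beta\sum_tt\mathbb A_tZ_t)\le1$. So, except with probability $e^{-L}$,
$$\sum_tt\,\mathbb A_tZ_t\le L/\beta\le10T\lambda.$$

The maps $y\mapsto y\pm\lambda\psi(y)$ are $2$-Lipschitz. Replacing $Q^*$ by $f^\circ$ therefore changes $Z_t$ by at most $2\varphi_t(X_t)+2M\varphi_{t+1}(S_{t+1})$. By (9), the weighted sum changes by at most $6A+8T\xi$.

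We have used at most $6T+1$ events for each of $2|\mathcal F|$ pairs. All of them hold with probability at least $1-14T|\mathcal F|e^{-L}=1-\delta$. On this event,
$$\mathcal E(\hat f)\le\mathcal E(f^\circ)\le10T\lambda+6A+8T\xi.\tag{11}$$

*Step 4: the policy.* Because $\hat\pi$ is greedy for $\hat f$, the $t$-th summand of (1) is at most
$$M(\hat f_t-Q_t^*)(S_t)+M(Q_t^*-\hat f_t)(S_t).$$
Since $0\le\psi\le3$ on $[0,1]$,
$$\hat f_t-Q_t^*\le(\hat f_t^--f_t^{\circ+})+6\lambda+\varphi_t,\qquad Q_t^*-\hat f_t\le(f_t^{\circ-}-\hat f_t^+)+6\lambda+\varphi_t.$$
Apply (6) and (10) to the pairs $(\hat f,f^\circ)$ and $(f^\circ,\hat f)$, and then use (11) and (5):
$$\begin{aligned}\mathcal R(\hat\pi)&\le2\big[2\mathcal E(f^\circ)+9T\xi+6T\lambda+A\big]\\&\le26A+52T\lambda+50T\xi\le26A+62T\lambda.\qquad∎\end{aligned}$$

## Appendix B. Proofs of the corollaries

**Proof of Corollary 1.** We use the following form of the Pollard–Haussler inequality [17]. Suppose that a class of $[0,1]$-valued functions has $\ell^1$ empirical covering numbers at most $\mathcal N$ at radius $1/m$, on all finite samples. Then, with probability at least $1-\delta$, every member $g$ satisfies
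$$Eg\le2\mathbb E_mg+c\log(4\mathcal N/\delta)/m.$$

Put $\bar L=\sum_t\log\mathcal N_t+\log(14T/\delta)$. Fix $f_t\in\mathcal Q_t$ within $1/m$ of the infimum. Apply the inequality to $\{|h-f_t|:h\in\mathcal Q_t\}$ on the additional sample, with confidence parameter $\delta/T$. The $t$-th net then contains a function $h_t$ with $P_t|h_t-f_t|\le c\bar L/m$. By (4), $\|h_t-f_t\|_{(t)}\le c\Gamma\bar L/m$.

Now apply Theorem 1 conditionally on the additional sample. It gives the claim with an extra term $cT^2\Gamma\bar L/m$. This term is at most $cT\sqrt{\Gamma\bar L/m}$ unless the claim is trivial. ∎

**Proof of Corollary 2.** Truncate the problem at $T=\lceil cH\log(2H/\varepsilon)\rceil$, with $c$ so large that $27T^2\gamma^T\le\varepsilon/2$. At stage $t$ use the reward $\gamma^{t-1}R$ and the candidates $f_t=\gamma^{t-1}f$. The greedy policy of such a candidate is stationary. We have $\|\gamma^{t-1}Q^*-Q_t^*\|_\infty\le\gamma^T$, and the discounted suboptimality exceeds the truncated one by at most $\gamma^T$.

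Split the data into $T$ groups of size $m$, and use the $t$-th group as the transitions of stage $t$. Take $P_t=P$, $\Gamma=\mu\kappa$, $\eta=1/6$ and $C_t=e\mu\kappa$. The hypotheses give (2) and (3) directly.

Beyond these, the proof of Theorem 1 uses only two properties of the data: the transitions within a stage are i.i.d., and the conditional independence in Step 3 holds. Both are true here. Since $\sum_tt\gamma^{t-1}\le H^2$, the suboptimality is at most
$$26H^2\min_f\|f-Q^*\|_{(1)}+27T^2\gamma^T+106T\sqrt{\mu\kappa L/m}.$$
Take $m=\lceil212^2T^2\mu\kappa L/\varepsilon^2\rceil$ and apply (4). The total number of transitions is $Tm$. ∎

## Appendix C. Proof of Theorem 2

The learner will have to guess the sign of a small number $\Delta$ about $T/\ell$ times. Each guess is settled by a reward that depends on a hidden type. In almost all logged trajectories that type has been randomized, so the reward reveals nothing.

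*Step 1: the problems.* Put
$$b=\frac1{4T},\qquad q=\frac{30}\kappa,\qquad k=\lceil c_1\ell\rceil,\qquad n=\Big\lfloor\frac{T-2}{2k}\Big\rfloor,$$
where $c_1\ge2$ is an absolute constant fixed in Step 4. For $c'$ large we have $n\ge1$ and $T/(8k)\le n\le T/4$. Divide the first $2nk$ stages into $n$ early blocks followed by $n$ late blocks, each of length $k$. All rewards are Bernoulli, and we specify their means.

Every stage has a neutral state. The other states at stage $T$ are pairs $(\varsigma,j)\in\{+,-\}\times\{1,\dots,D\}$. At that stage there is a safe action with mean $1/2$ and a risky action with mean $1/2+x_{\varsigma,j}$, where $|x_{\varsigma,j}|\le1/8$. At the neutral state both means are $1/2$. The data take the risky action with probability $1/\mu$. Put $v_\varsigma=D^{-1}\sum_j(x_{\varsigma,j})_+$.

Let $\theta$ be a uniform random sign.

- In part (a), $x$ is drawn from a prior depending on $\theta$, given in Step 5, and $\Delta=(v_+-v_-)/8$.
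- In part (b), $D=1$, $x=0$ and $\Delta=\theta n\alpha/8$.

In both parts,
$$n|\Delta|\le b/16.\tag{12}$$
In part (b) this follows from $\alpha\le T^{-3}$. For part (a) it is checked in Step 5. Define $u_n=0$ and $u_{j-1}=\frac34u_j+|\Delta|$, so that $0\le u_j\le4|\Delta|$.

For $t<T$, a non-neutral state has a level $y\in\{0,\pm1,\pm4\}$, a type $z\in\{1,2\}$ and an index $i\in\{1,\dots,J\}$. It is presented to the learner as $(y,\sigma_t(z,i))$, where $\sigma_t$ is a bijection onto $\{1,\dots,2J\}$. The index is drawn afresh and uniformly at every stage. The process starts at level $0$ with type $1$. The actions are $-1,0,1$, and the data choose among them uniformly.

Action $0$, and every action at the neutral state, causes a *reset*. The reward is then $0$. The next state is neutral with probability $1-q$ and otherwise uniform among the non-neutral states.

An action $a=\pm1$ at a non-neutral state has mean reward $b$ and preserves the level and type, with the following exceptions.

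1. At the first stage of a block, the next type is $1$. If the block is early and $y=0$, the next level is $a$.
2. At the last stage of early block $j$, suppose that $y=\pm1$, and put $w=y\Delta-u_j/4$. Type $1$ moves to level $0$ with mean reward $b+w$. Type $2$ moves, with probability $1/2$ each, to level $0$ with mean reward $b-2w$ or to level $4y$ with mean reward $b$.
3. In part (b) only, at the last stage of a late block, the mean reward is $b+y\Delta/n$ for type $1$ and $b-y\Delta/n$ for type $2$.
4. At stage $T-1$, the next state has $\varsigma=+$ with probability $1/2+y/8$, and its second coordinate is uniform.

The shifts in rules 2 and 3 are at most $4|\Delta|$ in absolute value, so all means lie in $[0,1]$. Assumption 1 is clear.

For Assumption 3, note that $\rho_{t+1}$ is at least one third of the reset law. A non-neutral state before stage $T$ therefore has mass at least $q/(30J)$, and every transition enters it with probability at most $1/J$. The ratio is at most $30/q=\kappa$. The corresponding ratios are at most $6/q$ at stage $T$ and at most $3$ for neutral states.

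*Step 2: the optimal Q-functions.* Put $W_t=\frac12+\frac12(v_++v_-)+b(T-t)$, and call $Q_t^*-W_t$ the offset. Backward induction gives the following offsets for nonzero actions at non-neutral states.

- In part (a), the offset is $y\Delta$ at every stage $t<T$ after the early blocks.
- In part (b), it is $0$ after the late blocks. In the $j$-th late block from the end, it is $yj\Delta/n$ at the first stage or for type $1$, and $y(j-2)\Delta/n$ otherwise. In particular it is $y\Delta$ just after the early blocks.
- In early block $j$, the levels $y=\pm4$ have offset $y\Delta$, and the levels $y=\pm1$ have offset $y\Delta+\frac34u_j$. Level $0$ has offset $u_j$ after the first stage. At the first stage, action $a$ at level $0$ has offset $a\Delta+\frac34u_j$, whose maximum is $u_{j-1}$.

The two types have the same value under rule 2 because
$$w+u_j=\tfrac12(-2w+u_j)+\tfrac12\cdot4y\Delta=y\Delta+\tfrac34u_j.$$

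All these offsets lie in $[-4|\Delta|,4|\Delta|]$. A reset has value at most $W_t-b+4|\Delta|\le W_t$, whatever the state. At a non-neutral state it is therefore suboptimal by at least $b-8|\Delta|\ge b/2$. This closes the induction, and it also shows that $Q^*\le1$.

In part (a), $Q^*$ does not depend on types, indices or the bijections. It is determined by $x$, and we let $\mathcal F$ consist of these functions as $x$ ranges over the support of the priors. In part (b), the values of the two types differ by at most $8|\Delta|/n=\alpha$. There we let $\mathcal F$ consist of the two functions, one for each $\theta$, that assign to every state the value of type $1$.

*Step 3: reduction to testing.* Run the learned policy on a fresh episode through the early blocks. If it plays $0$, stop and put $\hat\theta=0$. Otherwise it starts every early block at level $0$. In that case let $\hat\theta$ be the sign of the sum of its $n$ choices there.

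A wrong choice costs $2|\Delta|$ in (1), and a reset costs at least $b/2$. By (12), the episode costs at least $n|\Delta|$ whenever $\hat\theta\ne\operatorname{sgn}\Delta$. Hence, for every $\Delta_0>0$, the error averaged over the prior satisfies
$$E\,\mathcal R(\hat\pi)\ge n\Delta_0\big[P(\hat\theta\ne\theta)-P(\theta\Delta<\Delta_0)\big].$$

Draw the bijections $\sigma_t$ independently and uniformly, and take $J=100T(m+1)^2$. Draw the indices of all $m+1$ episodes in advance, and condition on their being distinct at each stage. This changes probabilities by at most $0.01$.

The labels $\sigma_t(z,i)$ are then uniformly random distinct labels, whatever the types, levels and rewards. In the fresh episode, the levels are determined by the policy's own actions until it is stopped. So $\hat\theta$ is a randomized function of the *reduced data*, meaning the $m$ trajectories with their labels deleted.

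*Step 4: the hidden rewards are almost uninformative.* Fix $x$ and $\Delta$. Compare the law of the reduced data with the reference law in which the reward shifts in rules 2 and 3 are set to zero. Given the reduced history, the two laws can differ only at the last stage of a block.

Suppose that a reset occurred earlier in that block. The current type was drawn uniformly at the latest reset and has not affected the reduced history, so it is conditionally uniform. Under rule 2, the next level is then $0$ with probability $3/4$, with conditional mean reward
$$\tfrac43\big[\tfrac12(b+w)+\tfrac14(b-2w)\big]=b.$$
Under rule 3 the mean reward is also $b$. So the two conditional laws agree.

With probability at most $(2/3)^{k-1}$, no reset occurred earlier in the block. The type is then $1$, and the conditional Kullback–Leibler divergence is at most $(4\Delta)^2/(b(1-b))\le128T\Delta^2$. By the chain rule, the total divergence is at most
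$$128\,mT^2\Delta^2(2/3)^{k-1}.$$
We have $m\Delta^2\le m$ in part (b), and $m\Delta^2\le\mu\kappa\Lambda$ in part (a) by Step 5. For $c_1$ large, Pinsker's inequality bounds the total variation distance by $0.01$.

In part (b) the reference law does not depend on $\theta$, so $P(\hat\theta\ne\theta)\ge0.48$. Taking $\Delta_0=n\alpha/8$ gives $E\mathcal R(\hat\pi)\ge0.06\,n^2\alpha$. This proves (b).

*Step 5: the priors for part (a).* Put
$$h=\lceil\log_2\Lambda\rceil,\qquad D=\Big\lfloor\frac\Lambda{2\log\Lambda}\Big\rfloor,\qquad p=\frac{4q}{\mu D},\qquad \xi=\frac1{4\sqrt{mp}}=\sqrt{\frac{\mu\kappa D}{1920\,m}}.$$
The coordinates of $x$ lie on the grid $\xi(i-h)/h$, $0\le i\le2h$. Thus $\log|\mathcal F|\le2D\log(2h+1)\le\Lambda$. Also $|\Delta|\le\xi/8$ and $\xi\le T^{-2}/40$. This gives (12) and $m\Delta^2\le\mu\kappa\Lambda$.

The weights $2^{1-2h}\binom{2h}i$ define one probability measure on the grid points with even $i$ and another on those with odd $i$. Their moments of order less than $2h$ agree, because the $2h$-th difference annihilates polynomials of lower degree. The second difference of $i\mapsto(i-h)_+$ is a unit point mass. So the two expectations of the positive part differ by
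$$\zeta=\frac\xi h\,2^{1-2h}\binom{2h-2}{h-1}\ge\frac\xi{4h^{3/2}}.$$

Draw the coordinates independently. Use the measure with the larger expectation on the side $\varsigma=\theta$, and the other measure on the opposite side. Then $\theta(v_+-v_-)$ has mean $\zeta$ and variance at most $2\xi^2/D$. For $\Lambda\ge c'$, Chebyshev's inequality gives
$$P(\theta\Delta<\zeta/16)\le128h^3/D\le0.01.$$

Under the reference law, all reduced data except the risky rewards at the states $(\varsigma,j)$ are independent of $(\theta,x)$. Condition on those data. Suppose that the risky action is taken $N$ times at a given state $(\varsigma,j)$, and code the outcomes as signs $\epsilon_i$. Their density with respect to fair signs is $\prod_i(1+2x_{\varsigma,j}\epsilon_i)$.

Expand this product and use the orthonormality of the monomials in the $\epsilon_i$. The terms of degree less than $2h$ are the same for both priors. So the total variation distance between the two mixtures satisfies
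$$\mathrm{TV}^2\le\sum_{r\ge2h}\binom Nr(2\xi)^{2r}.$$

The probability $p_t$ of a non-neutral state obeys $p_{t+1}\le\frac23p_t+q$. Hence $p_T\le(2/3)^{T-1}+3q\le4q$. It follows that $N$ is binomial with success probability at most $p$, and $E\binom Nr\le(mp)^r/r!$. Therefore
$$E\,\mathrm{TV}^2\le\sum_{r\ge2h}\frac{4^{-r}}{r!}\le4^{-2h}.$$
Summing $E\,\mathrm{TV}\le4^{-h}$ over the $2D$ states, we see that the reference mixtures for $\theta=\pm1$ are within $2D4^{-h}\le1/\Lambda\le0.01$ in total variation.

Thus $P(\hat\theta\ne\theta)\ge0.47$. With $\Delta_0=\zeta/16$, Step 3 gives
$$E\,\mathcal R(\hat\pi)\ge0.46\,\frac{n\zeta}{16}\ge\frac{cT}{\ell^3}\sqrt{\frac{\mu\kappa\Lambda}m}.\qquad∎$$

## Appendix D. Proofs of Theorems 3–5

**Proof of Theorem 3.** Let $\sigma(y)=\max\{y,0\}$ and $\vartheta(y)=\sigma(y/\tau+1)-\sigma(y/\tau)$. For a grid cube $B=z+[0,1/K)^d$, put
$$\chi_B(x)=\sigma\Big(\sum_{i=1}^d\big[\vartheta(x_i-z_i)-\vartheta(x_i-z_i-1/K)\big]-(d-1)\Big).$$
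Outside $\Sigma_\tau$ we have $\chi_B=1_B$.

Let $\beta$ be the value of $Q$ outside $\Omega$. The set $\Omega$ consists of $sq^d$ cubes $B$. On each of them, Taylor's theorem gives a polynomial $p_B$ of degree at most $u$ with
$$|Q(x)-\beta-p_B(K(x-z))|\le cK^{-r}.$$
This polynomial is bounded by $c$ on the unit cube. By equivalence of norms, so are its coefficients. Round them, and $\beta$, to multiples of $1/m$, and call the rounded constant $\tilde\beta$.

Yarotsky [16, Proposition 3] showed that multiplication on a bounded square can be approximated within $\epsilon$ by a ReLU net of depth and size $O(\log(1/\epsilon))$. Iterating it gives fixed nets of depth and size at most $c\log m$ that approximate the monomials of degree at most $u$ within $1/m$. Substitute these nets in the rounded polynomial and clip the result to $[-1,1]$. We obtain a net $\tilde p_B$ with $|Q-\beta-\tilde p_B|\le cK^{-r}+c/m$ on $B$.

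Let $h$ be the function
$$\tilde\beta+\sum_{B\subset\Omega}\big[\sigma(\tilde p_B+\chi_B-1)-\sigma(-\tilde p_B+\chi_B-1)\big],$$
clipped to $[0,1]$. Outside $\Sigma_\tau$ the bracket equals $\tilde p_B1_B$. This gives the error bound, and the depth and size are as stated.

The net is determined by $\tilde\beta$, the $s$ active cubes and the rounded coefficients. There are at most $(m+1)N^{ds}(cm)^{csq^d}$ choices, and we let $\mathcal G_{q,\tau}$ consist of all of them.

For $\mathcal C(s,N)$, use $\tilde\beta+\sum_Bc_B\chi_B$ with rounded constants $c_B$, clipped to $[0,1]$. This net has three hidden layers. ∎

**Proof of Theorems 4 and 5.** We first allow all parameters to depend on $t$, with $c$ the largest of the stagewise constants. By (4), $\|1_E\|_{(t)}\le\min\{1,e\Gamma P_t(E)\}$ for every set $E$. So Theorem 3 supplies nets with
$$\|h_t-Q_t^*\|_{(t)}\le c\,\omega_tK_t^{-r_t}+c\,\Gamma/m.$$
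Theorem 1 now gives, with probability at least $1-\delta$,
$$\mathcal R(\hat\pi)\le c\sum_tt\,\omega_tK_t^{-r_t}+cT\sqrt{\frac\Gamma m\sum_ts_tq_t^{d_t}\log\frac{K_tmT}\delta}.\tag{13}$$
Here the term $cT^2\Gamma/m$ has been absorbed into the last one, which is permitted because $\mathcal R\le1$.

For $\mathcal C(s,N)$ the first sum is absent and $q=1$. This proves Theorem 4.

For Theorem 5, put $K_*=\big(T\omega^2mN^d/(\Gamma s\ell)\big)^{1/(2r+d)}$. Then $K_*\le K\le2\max\{K_*,N\}$ and $\log(KmT/\delta)\le c\ell$. So the right side of (13) is at most
$$cT^2\omega K_*^{-r}+cT^{3/2}\sqrt{\frac{\Gamma sK_*^d\ell}{N^dm}}+cT^{3/2}\sqrt{\frac{\Gamma s\ell}m}.$$
By the choice of $K_*$, each of the first two terms equals the first term in Theorem 5. ∎
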